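# EXACT BLOCK-DIAGONAL PARTITION OF SPARSE AFFINITY MATRICES IN SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordered high-dimensional dataset can be clustered by cutting its affinity matrix into $K$ consecutive diagonal blocks. For the normalized cut, the ratio cut and the non-uniform block average cut, the standard exact method takes $O(KN^2)$ time on $N$ samples, however sparse the matrix is. In this paper, we compute the global optimum of all three objectives in $O(KN\sqrt m\log N)$ time for any matrix with $m\ge N$ nonzero entries. We also show, by reductions, that this exponent is the right one at every density. A polynomial improvement for three blocks would give a subcubic algorithm for all-pairs shortest paths. When the samples arrive one at a time, a polynomial improvement for the block average cut with two blocks would refute the online matrix-vector conjecture. Near-linear time is nevertheless attained for nearly block-diagonal matrices, for $(1+\varepsilon)$-approximation, and for every sparsity pattern that excludes a fixed ordered matching. The last condition gives a dichotomy: every closed class of patterns that violates it contains our hard instances.

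## 1 INTRODUCTION

Video frames, motion recordings and similar high-dimensional data often lie near a union of low-dimensional subspaces. Subspace clustering methods express each sample through the others, form an affinity matrix from the coefficients, and partition the resulting graph. With sparse self-representation (Elhamifar & Vidal, 2013), each sample uses only a few others, so the graph has roughly linear size. When the dataset is ordered (Tierney et al., 2014), the clusters are intervals and the second stage becomes the following problem.

**Definition 1.1 (Block-Diagonal Partition).** Given a symmetric $N\times N$ matrix $\mathbf W$, an integer $K\le N$ and an objective, choose indexes $0=t_0<t_1<\dots<t_K=N$ so that the blocks $(t_{k-1},t_k]$ optimize the objective.

The work Alpert & Kahng (1995) studies this problem for circuit partitioning and solves it by dynamic programming in the manner of Bellman (1961). The work Malioutov & Barzilay (2006) does the same for the normalized cut in text segmentation. The work Patania et al. (2023) gives quadratic algorithms for a broad class of network objectives. Faster algorithms are known for costs with additional structure. The work Ahrens (2020) obtains near-linear time for communication costs, and the work Chen (2026) obtains it for modularity and for edge cuts with size penalties. These works use Monge-type inequalities, which division by the block size destroys. The approximation scheme of Tatti (2019) needs a cost that grows with the block, which also fails for ratios.

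Our starting point is the work Anonymous (n.d.), which proposes block-diagonal partition as a replacement for spectral clustering. Its goal is to reach the global optimum in $O(KN)$ time instead of $O(KN^2)$. It uses local search and analyzes the expected objective in a Gaussian block model. This leaves open how fast the optimum of a given sparse matrix can be found. To our knowledge, no subquadratic bound was known for the ratio objectives, even for $K=3$ and bounded degree.

In this paper, we answer that question. There are three contributions.

1) We give a deterministic exact algorithm with running time $O(KN\sqrt m\log N)$. For a self-representation with $O(1)$ coefficients per sample, this is $O(KN^{3/2}\log N)$.

2) We match the bound $N\sqrt m$ by reductions from weighted triangle detection and from online matrix-vector multiplication. The exponent $3/2$ already arises for a path together with a matching.

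3) We identify conditions under which $O(KN)$ is attainable up to logarithms. In particular, $m$ can be replaced under the square root by the number of edges that leave a block in a near-optimal partition. The algorithm need not know this number, and it certifies its own answer.

## 2 Review of Ordered Graph Cuts

The vertices are $1,\dots,N$. An *edge* is a pair $u<v$ with $w_{uv}\ne0$, and $m$ is the larger of $N$ and the number of edges. Each vertex has a size $\mu_v>0$, and $V_t=\mu_1+\dots+\mu_t$. For $0\le s<t\le N$, let

$$\mathrm{asso}(s,t)=\sum_{u,v\in(s,t]}w_{uv},\qquad \mathrm{cut}(s,t)=\sum_{u\in(s,t],\ v\notin(s,t]}w_{uv}.$$

For a partition $\mathcal T=(t_0,\dots,t_K)$ we minimize

$$\Phi(\mathcal T)=\sum_{k=1}^K\frac{h(t_{k-1},t_k)}{V_{t_k}-V_{t_{k-1}}},\tag{1}$$

and OPT denotes the minimum. There are three objectives.

- **RatioCut** (Hagen & Kahng, 1992) has $h=\mathrm{cut}$ and $\mu_v=1$.
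- **Ncut** (Shi & Malik, 2000) has $h=\mathrm{cut}$ and $\mu_v=\sum_u w_{uv}$, assumed positive.
- **NUBAcut** (Anonymous, n.d.), also called ratio association, is maximized by taking $h=-\mathrm{asso}$ and $\mu_v=1$.

A partition is *$\varepsilon$-optimal* if $\Phi(\mathcal T)\le\mathrm{OPT}+\varepsilon|\mathrm{OPT}|$. As in the classical $O(KN^2)$ bound, running times count arithmetic operations and comparisons. We use three known facts.

**Fact 1.** After $O(m\log N)$ preprocessing, the number and total weight of the edges in any rectangle of indexes can be found in $O(\log N)$ time. A persistent segment tree (Driscoll et al., 1989) does this and can be built column by column. In particular, $h(s,t)$ costs $O(\log N)$.

**Fact 2** (Preparata & Muller, 1979; Dobkin & Kirkpatrick, 1990). An intersection of $b$ halfspaces in $\mathbb R^3$ can be preprocessed in $O(b\log 2b)$ time. Its intersection with a query line, and the facets containing the endpoints, can then be found in $O(\log 2b)$ time.

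**Fact 3** (Marcus & Tardos, 2004). For every permutation matrix $\Pi$ there is a constant $C_\Pi$ with the following property. Every $n\times n$ zero-one matrix with more than $C_\Pi n$ ones has a submatrix with a one wherever $\Pi$ has a one.

The lower bounds start from two problems.

- **Weighted triangle.** Given $n\times n$ matrices $A,B,U$ of polynomially bounded integers, decide whether $A_{ik}+B_{jk}+U_{ij}>0$ for some $i,j,k$. This can be done in time $n^{3-\Omega(1)}$ if and only if all-pairs shortest paths can (Vassilevska Williams & Williams, 2018).
- **Online matrix-vector multiplication (OMv).** A Boolean $n\times n$ matrix is given and $n$ Boolean vectors arrive one at a time. Each Boolean product must be output before the next vector arrives. Henzinger et al. (2015) conjecture that total time $n^{3-\Omega(1)}$ is impossible.

## 3 Block-Diagonal Partition of Sparse Matrices

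We group the candidate blocks $(s,t)$ into squares on which the numerator $h$ separates. The ratio does not separate on such a square, but minimizing it becomes a query to a three-dimensional polyhedron. Balancing square size against the number of nonzero entries is a classical geometric idea (Overmars & Yap, 1991).

Let $N'$ be the least power of two exceeding $N$. For a power of two $b\le N'$, put $I_a=\{ab,\dots,(a+1)b-1\}\cap[0,N]$. For $a<c$, the *cell* $(a,c)$ of side $b$ is $I_a\times I_c$. It is *occupied* if it contains an edge. With $s_0=ab$ and $t_0=cb$, define on this cell

$$x_s=h(s,t_0),\qquad y_t=h(s_0,t)-h(s_0,t_0).$$

Expanding the sums gives, for both choices of $h$,

$$h(s,t)=x_s+y_t+2\sum_{u\in(s_0,s]}\ \sum_{v\in(t_0,t]}w_{uv}.\tag{2}$$

Thus $h(s,t)=x_s+y_t$ on a cell that is unoccupied or has side $1$.

We build a quadtree from the square of side $N'$. A diagonal square $I_a\times I_a$ of side $b>1$ is always split into two diagonal squares and one cell. A cell of side $b>1$ is split into four if a *splitting rule* says so. The unsplit cells are the *leaves*, and they partition the pairs $s<t$. Let $\tilde\Phi$ be the objective (1) with $h(s,t)$ replaced by $x_s+y_t$ from the leaf containing $(s,t)$.

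**Algorithm 1** Polyhedral Partition.

> **Input:** $\mathbf W$, $K$, and a splitting rule.
>
> Set $F_0(0)=0$ and all other $F_k(t)=\infty$.
>
> **for** $t=1:N$, **for** each leaf $I\times J$ with $t\in J$, **for** $k=1:K$ **do**
>
> 1. On the first visit to this leaf with this $k$, preprocess the polyhedron
> $$\{\xi\in\mathbb R^3:\ \xi_3\le V_s\xi_1+F_{k-1}(s)(\xi_2-V_s)+x_s\ \text{ for all } s\in I\text{ with }F_{k-1}(s)<\infty\}.$$
> Skip both steps if there is no such $s$.
> 2. Find the largest $z$ for which $(z,\,V_t,\,zV_t-y_t)$ lies in the polyhedron. If $z<F_k(t)$, set $F_k(t)=z$ and record the index $s$ of a tight constraint.
>
> **Output:** the partition traced back from $F_K(N)$.

### 3.1 Exact Partition

**Theorem 3.1.** Let $\mathbf W$ be any real symmetric matrix, and split exactly the occupied cells.

1) Algorithm 1 finds a global optimum of RatioCut, Ncut or NUBAcut in $O(KN\sqrt m\log N)$ time.

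2) For NUBAcut it works online within the same total time. That is, vertex $t$ arrives with the entries $w_{ut}$, $u\le t$, and the optimal value for the first $t$ vertices is reported before the next arrival.

3) If $K$ is free and each block pays a fixed penalty, the factor $K$ disappears.

*Proof.* See Appendix A. □

The same algorithm is faster on many sparsity patterns. The *matching* of a permutation $\pi$ of $\{1,\dots,r\}$ has vertices $u_1<\dots<u_r<v_1<\dots<v_r$ and edges $u_iv_{\pi(i)}$. An ordered graph *avoids* $\pi$ if it has no such ordered subgraph. Call an edge $uv$ *long* if $v-u\ge2$.

**Corollary 3.1.1.** If the long edges of $\mathbf W$ avoid a fixed permutation $\pi$, the running time is $O_\pi(KN\log^2N)$.

*Proof.* See Appendix A. □

### 3.2 Nearly Block-Diagonal Matrices

A good self-representation may have an arbitrary pattern inside its blocks, but it has few edges between them. Define the *leakage* $\kappa^*$ as the least integer $\kappa\ge1$ such that, in every $(1/\kappa)$-optimal partition, at most $\kappa$ edges leave each block. Always $\kappa^*\le m$.

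**Theorem 3.2.** Let $\mathbf W$ be nonnegative. For each of the three objectives:

1) For $0<\varepsilon\le1$, an $\varepsilon$-optimal partition can be found in time $O(m\log N+KN\varepsilon^{-1/2}\log^3N)$.

2) A global optimum can be found, without knowledge of $\kappa^*$, in time
$$O\big(m\log N+KN\sqrt{\kappa^*}\log^3N\big).$$

*Proof.* See Appendix B. □

**Corollary 3.2.1.** Let $\mathbf W$ be a zero-one matrix. Suppose that some partition into $K$ intervals has $c$ edges between its blocks, and that each block has volume at least $V_N/(\alpha K)$. Then the optimal Ncut is found in time $O(m\log N+KN\sqrt{1+\alpha Kc}\,\log^3N)$.

Indeed, $\mathrm{OPT}\le2\alpha Kc/V_N$. In a $1$-optimal partition, at most $2\,\mathrm{OPT}\cdot V_N\le4\alpha Kc$ edges leave a block. Hence $\kappa^*\le1+4\alpha Kc$.

### 3.3 Lower Bounds

The matrices in this subsection have nonnegative, polynomially bounded integer entries.

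**Theorem 3.3.** Fix $1\le\rho<2$ and $\delta>0$, and consider matrices with $m=O(N^\rho)$.

1) If any one of the three objectives can be optimized for $K=3$ in time $O(N^{1+\rho/2-\delta})$, then weighted triangle can be solved in time $n^{3-\Omega(1)}$.

2) If online NUBAcut can be solved for $K=2$ in total time $O(N^{1+\rho/2-\delta})$, then the OMv conjecture is false.

3) Restrict to matrices whose long edges form the matching of a permutation. If any one of the three objectives can be optimized on them for $K=3$ in time $O(N^c)$, $c\ge1$, then weighted triangle can be solved in time $O(n^{2c})$.

*Proof.* See Appendix C. □

Part 3 does not presuppose a particular complexity for weighted triangle. It shows that an exact near-linear algorithm for graphs of degree three would solve weighted triangle in time nearly linear in its input. To our knowledge, this is not known even for unweighted triangles.

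**Corollary 3.3.1 (Dichotomy).** Let $\mathcal C$ be a class of ordered graphs closed under deleting vertices, deleting edges and inserting isolated vertices. Consider the matrices whose long edges form a graph in $\mathcal C$.

1) If $\mathcal C$ omits the matching of some permutation, all three objectives can be optimized in time $O_{\mathcal C}(KN\log^2N)$.

2) Otherwise, these matrices include all the instances in part 3 of Theorem 3.3.

In the first case every member of $\mathcal C$ avoids the omitted permutation, so Corollary 3.1.1 applies. In the second case $\mathcal C$ contains every permutation matching with isolated vertices inserted anywhere.

## 4 COMPARISON WITH THE STATE OF THE ART

Our results are theoretical, and we report no experiments. Table 1 omits logarithmic factors.

| Method | Matrices | Guarantee | Time |
|---|---|---|---|
| Classical dynamic program | all | exact | $KN^2$ |
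| Theorem 3.1 | all | exact | $KN\sqrt m$ |
| Corollary 3.1.1 | avoiding a fixed permutation | exact | $KN$ |
| Theorem 3.2 | nonnegative | exact | $m+KN\sqrt{\kappa^*}$ |
| Theorem 3.2 | nonnegative | $\varepsilon$-optimal | $m+KN/\sqrt\varepsilon$ |

Table 1: Running times for RatioCut, Ncut and NUBAcut on an ordered graph.

The work Anonymous (n.d.) also proposes UBAcut, which divides the total association by the sum of the squared block lengths. Comparing its optimum with a number $\lambda$ amounts to maximizing $\sum_k[\mathrm{asso}(t_{k-1},t_k)-\lambda(t_k-t_{k-1})^2]$. This is an edge cut with a size penalty, as treated by Chen (2026). For polynomially bounded nonnegative integer weights, bisection on $\lambda$ therefore solves UBAcut in time $Km$ up to logarithms. Theorem 3.3 shows that NUBAcut faces a barrier that UBAcut does not.

## 5 Conclusions

Optimal block-diagonal partition under the standard ratio objectives takes $KN\sqrt m$ time up to a logarithm. Reductions match the dependence on $N$ and $m$, both offline and online. Small leakage, an excluded matching, or a fixed relative error each give near-linear time for fixed $K$. The lower bounds are conditional and concern the worst case, so they do not exclude faster algorithms in a random model. We do not claim that the factors $K$ and $\varepsilon^{-1/2}$ are optimal.

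## REFERENCES

A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. In *FOCS*, 2016.

W. Ahrens. Contiguous graph partitioning for optimal total or bottleneck communication. arXiv:2007.16192, 2020.

C. J. Alpert and A. B. Kahng. Multiway partitioning via geometric embeddings, orderings, and dynamic programming. *IEEE Transactions on Computer-Aided Design*, 14(11), 1995.

Anonymous. Block-diagonal structure learning for subspace clustering. Manuscript under double-blind review, n.d.

R. Bellman. On the approximation of curves by line segments using dynamic programming. *Communications of the ACM*, 4(6), 1961.

Y. Chen. Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733, 2026.

D. P. Dobkin and D. G. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. In *ICALP*, 1990.

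J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 38(1), 1989.

E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 35(11), 2013.

L. Hagen and A. B. Kahng. New spectral methods for ratio cut partitioning and clustering. *IEEE Transactions on Computer-Aided Design*, 11(9), 1992.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

M. Klazar and A. Marcus. Extensions of the linear bound in the Füredi–Hajnal conjecture. *Advances in Applied Mathematics*, 38(2), 2007.

I. Malioutov and R. Barzilay. Minimum cut model for spoken lecture segmentation. In *COLING-ACL*, 2006.

A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *Journal of Combinatorial Theory A*, 107(1), 2004.

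M. H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, 20(6), 1991.

J. Pach and G. Tóth. Graphs drawn with few crossings per edge. *Combinatorica*, 17(3), 1997.

A. Patania, A. Allard, and J.-G. Young. Exact and rapid linear clustering of networks with dynamic programming. arXiv:2301.10403, 2023.

F. P. Preparata and D. E. Muller. Finding the intersection of n half-spaces in time O(n log n). *Theoretical Computer Science*, 8(1), 1979.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 22(8), 2000.

N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. *Information Processing Letters*, 142, 2019.

S. Tierney, J. Gao, and Y. Guo. Subspace clustering for sequential data. In *CVPR*, 2014.

V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5), 2018.

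## 6 APPENDIX

### A Proof of Theorem 3.1 and Corollary 3.1.1

**Lemma A.1.** Suppose that the splitting rule takes $O(\log N)$ time per cell and splits $e_b$ cells of side $b$. Then Algorithm 1 minimizes $\tilde\Phi$ in time

$$O\Big(m\log N+K\log N\Big(N\log N+\sum_b b\,e_b\Big)\Big),\tag{3}$$

where $b$ ranges over the powers of two up to $N'$.

*Proof.* Fix a leaf $I\times J$ and $t\in J$. Since $V_t>V_s$ for all $s\in I$,

$$z\le F_{k-1}(s)+\frac{x_s+y_t}{V_t-V_s}\iff zV_t-y_t\le V_sz+F_{k-1}(s)(V_t-V_s)+x_s.$$

The right side is the constraint of $s$ at the point $(z,V_t,zV_t-y_t)$. These points form a line as $z$ varies. Hence the line meets the polyhedron in a ray, and the largest feasible $z$ is

$$\min_{s\in I}\Big(F_{k-1}(s)+\frac{x_s+y_t}{V_t-V_s}\Big).$$

All of $I$ precedes $J$, so the values $F_{k-1}(s)$ are final when the polyhedron is built. The row sets of the leaves meeting column $t$ partition $\{0,\dots,t-1\}$. By induction on $t$, $F_k(t)$ is the minimum of $\tilde\Phi$ over partitions of $(0,t]$ into $k$ blocks.

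For each $t$, find the relevant leaves by descending from the root. A node of side $b$ is visited for at most $b$ values of $t$. By Facts 1 and 2, all its visits and its preprocessing cost $O(Kb\log N)$. There are at most $4e_b+3N'/b$ nodes of side $b/2$. Summing over $b$ gives (3). □

*Part 1.* Every leaf is unoccupied or has side $1$, so $\tilde\Phi=\Phi$ by (2). Also $e_b\le\min\{m,(N'/b)^2\}$. Using the first bound for $b\le N'/\sqrt m$ and the second for larger $b$ gives two geometric series, so $\sum_b be_b=O(N\sqrt m)$. Since $N\le m\le N^2$, the bound (3) is $O(KN\sqrt m\log N)$.

*Part 2.* At time $t$, split only the cells containing an edge that has already arrived, and preprocess each leaf when it is first met. The sum in (2) involves only columns up to $t$, so it vanishes on the current leaves. For $h=-\mathrm{asso}$, the values $x_s$ and $y_t$ involve only entries that have arrived. Every visited node belongs to the final quadtree and is preprocessed at most once for each $k$. The count in Lemma A.1 therefore still applies.

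*Part 3.* Use one array $F$ in place of both $F_{k-1}$ and $F_k$, and add the penalty to $z$ in each update. □

*Proof of Corollary 3.1.1.* Fix $b$. Form the strictly upper triangular zero-one matrix that marks the cells $(a,c)$ containing a long edge. Following Klazar & Marcus (2007), extend $\pi$ by setting $\pi'(i)=\pi(i)+1$ for $i\le r$ and $\pi'(r+1)=1$.

Suppose that $\pi'$ occurs in rows $a_1<\dots<a_{r+1}$ and columns $c_1<\dots<c_{r+1}$. The entry $(a_{r+1},c_1)$ is marked, so $a_{r+1}<c_1$. One long edge from each of the other $r$ cells then gives the matching of $\pi$, a contradiction. By Fact 3, only $O_\pi(N/b)$ cells are marked.

Edges between consecutive vertices occupy at most $N'/b$ further cells. Thus $\sum_b be_b=O_\pi(N\log N)$, and the case $b=1$ gives $m=O_\pi(N)$. Now apply (3). □

### B Proof of Theorem 3.2

Two edges $(a,c)$ and $(a',c')$ of an ordered graph *cross* if $a<a'<c<c'$ or $a'<a<c'<c$. The second is *nested* in the first if $a<a'<c'<c$. We need a form of the crossing lemma and include its standard sampling proof; compare Pach & Tóth (1997).

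**Lemma B.1.** Let $r\ge1$. If a simple ordered graph with $n$ vertices and $e$ edges has at most $re$ crossing pairs, then $e\le4n\sqrt{2r}$. The same holds for nested pairs.

*Proof.* A graph without crossing pairs is outerplanar and has at most $2n$ edges. In a graph without nested pairs, the sums $a+c$ are distinct, so there are again at most $2n$ edges. Deleting one edge per pair shows that every ordered graph has at least $e-2n$ pairs of each kind.

We may assume $e>4n$. Keep each vertex independently with probability $p=4n/e$. A pair involves four vertices, so taking expectations gives

$$p^4re\ge p^2e-2pn=p^2e/2.$$

Hence $p\ge1/\sqrt{2r}$, which is the claim. □

**The splitting rule.** Fix an integer $\kappa\ge1$. For RatioCut and Ncut, put $\eta=0$.

For NUBAcut, first delete the edges with $v-u>N-K$, since no block can contain them. Let $w^*$ be the largest remaining edge weight, or $0$ if no edge remains, and put $\eta=w^*/(\kappa N^2)$. Every remaining edge lies inside a block of some partition. Therefore $|\mathrm{OPT}|\ge2w^*/N$, and

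$$K\eta\le|\mathrm{OPT}|/(2\kappa).\tag{4}$$

View the occupied cells of side $b$ as the edges of an ordered graph on $N'/b$ vertices. For a cell $Q=(a,c)$, define three quantities.

- $M(Q)$ is the total weight of the edges in $Q$.
- $\nu(Q)$ is the number of edges of $\mathbf W$ in the cells crossing $Q$.
- For $h=\mathrm{cut}$, $L(Q)$ is the total weight of the edges counted by $\nu(Q)$. For $h=-\mathrm{asso}$, $L(Q)$ is the sum of $w_{uv}$ over $u,v\in I_{a+1}\cup\dots\cup I_{c-1}$.

Each is computed with $O(1)$ rectangle queries. For $(s,t)\in Q$, the block $(s,t]$ contains the intervals strictly between $I_a$ and $I_c$. It misses those before $I_a$ and after $I_c$. Consequently,

$$\text{at least }\nu(Q)\text{ edges leave }(s,t],\qquad |h(s,t)|\ge L(Q).\tag{5}$$

Call $Q$ *heavy* if $4\kappa M(Q)>L(Q)$ and $2M(Q)>\eta$. The rule splits an occupied cell if it is heavy or if $\nu(Q)\le\kappa$.

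**Running time.** If $\kappa\ge m$, the rule is that of Theorem 3.1, and the bound (6) below follows from that theorem. Assume $\kappa<m$ and fix $b$.

An occupied cell with $\nu(Q)\le\kappa$ crosses at most $\kappa$ occupied cells. By Lemma B.1, there are $O(N\sqrt\kappa/b)$ such cells.

For $h=\mathrm{cut}$, a heavy cell $Q$ crosses fewer than $4\kappa$ cells of weight at least $M(Q)$. Charge each crossing pair of heavy cells to a member of smaller or equal weight. Lemma B.1 with $r=4\kappa$ bounds the number of heavy cells by $O(N\sqrt\kappa/b)$.

For $h=-\mathrm{asso}$, the weights of heavy cells lie in $(\eta/2,N^2w^*]$. Divide this range into $O(\log N)$ classes of the form $[M_0,2M_0)$. A cell nested in $Q$ and in the same class contributes more than $M(Q)$ to $L(Q)$, because its edges are counted twice. So a heavy cell has fewer than $4\kappa$ such cells nested in it. Lemma B.1 gives $O(N\sqrt\kappa/b)$ heavy cells per class.

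In all cases $e_b=O(N\sqrt\kappa\log N/b)$. After the preprocessing of Fact 1, Algorithm 1 takes time

$$O(KN\sqrt\kappa\log^3N).\tag{6}$$

**Part 1.** Call a leaf *inexact* if it is occupied and has side greater than $1$. An inexact leaf $Q$ is not heavy and has $\nu(Q)>\kappa$. By (2) and (5), on such a leaf

$$0\le h(s,t)-(x_s+y_t)\le2M(Q)\le\frac{|h(s,t)|}{2\kappa}+\eta.$$

On every other leaf the difference is zero. The terms of (1) have a common sign, and their denominators are at least $1$ when $\eta>0$. Hence every partition satisfies

$$0\le\Phi-\tilde\Phi\le|\Phi|/(2\kappa)+K\eta.$$

Let $\mathcal T$ be the output. It minimizes $\tilde\Phi$, so

$$\tilde\Phi(\mathcal T)\le\mathrm{OPT}\le\Phi(\mathcal T).\tag{7}$$

For the cut objectives, we obtain $\Phi(\mathcal T)\le\mathrm{OPT}/(1-\frac1{2\kappa})\le(1+\frac1\kappa)\mathrm{OPT}$. For NUBAcut, $|\Phi(\mathcal T)|\le|\mathrm{OPT}|$, so (4) gives $\Phi(\mathcal T)\le\mathrm{OPT}+|\mathrm{OPT}|/\kappa$. Thus $\mathcal T$ is $(1/\kappa)$-optimal. Take $\kappa=\lceil1/\varepsilon\rceil$.

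**Part 2.** Run the algorithm for $\kappa=1,2,4,\dots$ and stop when $\Phi(\mathcal T)=\tilde\Phi(\mathcal T)$. By (7), this equality certifies optimality.

If $\kappa\ge\kappa^*$, then $\mathcal T$ is $(1/\kappa^*)$-optimal, so at most $\kappa^*\le\kappa$ edges leave each of its blocks. By (5), none of its blocks lies in an inexact leaf, and the algorithm stops. The last $\kappa$ is therefore less than $2\kappa^*$, and the costs (6) form a geometric series. □

### C Proof of Theorem 3.3

We first encode triangles in a function of two indexes. We then realize this function as an offline objective and as an online objective. Quadratic penalties that force two indexes to agree are a standard device in such reductions; see, for example, Abboud & Dahlgaard (2016).

**Step 1: encoding triangles.** Let $1\le r\le n$. Let $A,B$ be $n\times r$ and let $U$ be $n\times n$, with integer entries of absolute value at most $T$, where $T\ge1$. Choose an integer $\sigma\ge r$ and put

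$$\gamma=3T,\qquad \ell=\sigma(n+1),\qquad P=\{\sigma i+k:\ 1\le i\le n,\ 1\le k\le r\}.$$

For $p=\sigma i+k$ and $q=\sigma j+k'$ in $P$, define

$$f_p=2\gamma k,\qquad g_q=-2\gamma\sigma j,\qquad a_p=A_{ik}-\gamma k^2,\qquad b_q=B_{jk'}-\gamma k'^2.$$

Let $\omega$ be an $\ell\times\ell$ array with one nonzero entry for each pair $(i,j)$. Its value is

$$2\gamma\sigma^2+U_{ij}-U_{i-1,j}-U_{i,j-1}+U_{i-1,j-1}>0,$$

where entries of $U$ with an index $0$ are zero. Its position $(u,v)$ is chosen in one of two ways.

- *Compact layout:* $\sigma=r$ and $(u,v)=(\sigma i+1,\ \sigma j+1)$.
- *Matching layout:* $r=n$, $\sigma=2n$ and $(u,v)=(\sigma i+1-j,\ \sigma j+1-i)$. Here no two entries share a row or a column, and none of their rows or columns belongs to $P$.

In both layouts, $\sigma(i-1)+r<u\le\sigma i+1$, and similarly for $v$. Hence, for $p=\sigma i+k$ and $q=\sigma j+k'$, the following sum telescopes:

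$$\Omega(p,q):=\sum_{u\le p,\ v\le q}\omega_{uv}=2\gamma\sigma^2ij+U_{ij}.$$

Also $f_pq+g_qp=2\gamma kk'-2\gamma\sigma^2ij$. Therefore

$$E(p,q):=f_pq+g_qp+a_p+b_q+\Omega(p,q)=A_{ik}+B_{jk'}+U_{ij}-\gamma(k-k')^2.\tag{8}$$

Since $\gamma=3T$, we have $E(p,q)>0$ exactly when $k=k'$ and $A_{ik}+B_{jk}+U_{ij}>0$.

**Step 2: three blocks.** Put $\alpha_p=a_p+12\ell f_p$, $\beta_q=b_q+12\ell g_q$ and $\alpha_0=\beta_0=0$. Let $H$ be the largest of $\sum\omega_{uv}$ and all $|f_p|,|g_q|,|\alpha_p|,|\beta_q|$, and put $C=100H$. Take $N=16\ell$, and write $L_i=i$ and $R_i=N+1-i$. For $p\in P$, let $p^-$ be its predecessor in $P\cup\{0\}$. The long edges are

- $L_{4\ell+u}R_{4\ell+v}$, of weight $\omega_{uv}$, for each nonzero entry of $\omega$;
- $L_{4\ell+p}R_p$, of weight $C(p-p^-)+\alpha_p-\alpha_{p^-}$, for $p\in P$;
- $L_qR_{4\ell+q}$, of weight $C(q-q^-)+\beta_q-\beta_{q^-}$, for $q\in P$.

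These weights are positive, and their total is at most $2C\ell+3H\le2.03\,C\ell$.

Now add the path through consecutive vertices. Call the indexes $4\ell+p$ and $12\ell-q$, for $p,q\in P$, *allowed*. Choose the weights of the path edges at allowed indexes so that

$$\mathrm{cut}(0,4\ell+p)=(4\ell+p)(C+2f_p),\qquad \mathrm{cut}(12\ell-q,N)=(4\ell+q)(C+2g_q).$$

Each equation involves exactly one path edge. Its weight is at least $3.92\,C\ell-2.03\,C\ell>1.5\,C\ell$. Give every other path edge the weight $3CN$.

Consider a partition into three blocks, with RatioCut value $\Phi$. If it uses an index that is not allowed, then $\Phi\ge3C$. If it uses two allowed indexes on the same side, its middle block has fewer than $\ell$ vertices and cut greater than $3C\ell$. Again $\Phi\ge3C$.

The remaining partitions use the indexes $4\ell+p$ and $12\ell-q$. The weight between the first and last blocks is

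$$S=Cp+\alpha_p+Cq+\beta_q+\Omega(p,q).$$

The middle block has $D=8\ell-p-q$ vertices. Its cut is the sum of the other two cuts minus $2S$. Hence

$$\begin{aligned}(\Phi-3C)D&=(2f_p+2g_q-C)D+(4\ell+p)(C+2f_p)+(4\ell+q)(C+2g_q)-2S\\&=2f_p(12\ell-q)+2g_q(12\ell-p)-2\alpha_p-2\beta_q-2\Omega(p,q)\\&=-2E(p,q).\end{aligned}$$

By (8), the optimal RatioCut is less than $3C$ if and only if there is a positive triangle.

Finally, choose nonnegative diagonal entries that make all row sums equal to one number $d$. RatioCut is unchanged. For every partition into three blocks, Ncut equals $\mathrm{RatioCut}/d$ and NUBAcut equals $3d-\mathrm{RatioCut}$. The reduction thus applies to all three objectives.

**Step 3: two blocks, online.** Take $N=3\ell$. Join the vertices $2\ell+1-u$ and $2\ell+v$ with weight $\omega_{uv}$. For integers $X_s,Y_t,d$ with $X_0=0$, set

$$w_{t,t+1}=X_t-Y_t,\qquad w_{tt}=d+2Y_t-2X_{t-1}.$$

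These tridiagonal entries contribute $d(t-s)+2(Y_t-X_s)$ to $\mathrm{asso}(s,t)$. For $p,q\in P$, choose

$$Y_{2\ell-p}=(2\ell-p)f_p,\qquad X_{2\ell-p}=C'+pf_p-a_p,\qquad Y_{2\ell+q}=C'+b_q-qg_q.$$

Set all other $Y_t=0$, and set all other $X_s=Z$ for $s\ge1$. The constants are fixed in the following order.

1) Choose $C'$ so that $X_{2\ell-p}\ge Y_{2\ell-p}$ for all $p\in P$.

2) Choose $Z>N\big(2\max|Y_t|+\sum\omega_{uv}+\max|g_q|\big)$.

3) Choose $d$ so that the diagonal is nonnegative.

All entries are then nonnegative. The constants can be polynomially bounded and chosen without knowing $U$, since $\sum\omega_{uv}\le2\gamma\sigma^2n^2+T$.

Consider the first $t=2\ell+q$ vertices, with $q\in P$. Let $\Psi(s)$ be their NUBAcut value when they are split at $s$. If $s$ is not of the form $2\ell-p$ with $p\in P$, then

$$\Psi(s)\le2d+4\max|Y_t|+2\sum\omega_{uv}-2Z/N<2d-2g_q.$$

If $s=2\ell-p$ with $p\in P$, the first block contains no long edge, and

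$$\Psi(s)=2d+2f_p+\frac{2\big(Y_t-X_s+\Omega(p,q)\big)}{p+q}=2d-2g_q+\frac{2E(p,q)}{p+q}.$$

So the reported optimum exceeds $2d-2g_q$ if and only if $E(p,q)>0$ for some $p\in P$.

For OMv, let $A$ be Boolean, let the $j$-th arriving vector be column $j$ of $U$, and set every entry of $B$ to $-1$. By (8), the answer at $q=\sigma j+k$ tells whether $A_{ik}=U_{ij}=1$ for some $i$. This is entry $k$ of the Boolean product of $A^{\mathrm T}$ with the $j$-th vector. Every matrix entry that depends on vector $j$ arrives after vertex $2\ell+\sigma(j-1)+r$, which supplies the last answer for vector $j-1$. The reduction is therefore online.

**Step 4: sizes.** For parts 1 and 2, use the compact layout with $r=\lceil n^{2/\rho-1}\rceil$. Each instance has $N=\Theta(nr)=\Theta(n^{2/\rho})$ and $m=O(n^2)=O(N^\rho)$, and it is built in $O(n^2)$ time. Cover the $n$ values of $k$ by $\lceil n/r\rceil$ groups of size $r$ and use one instance per group. In the online case, run the instances side by side. Since $N^{1+\rho/2}=\Theta(n^2r)$, the total time is

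$$O\Big(\frac nr\big(n^2+n^2rN^{-\delta}\big)\Big)=O\big(n^{4-2/\rho}+n^{3-2\delta/\rho}\big).$$

Both exponents are less than $3$.

For part 3, use Step 2 with the matching layout. No two long edges share a vertex, and all their left endpoints precede all their right endpoints. They therefore form the matching of a permutation. There is one instance, with $N=32n(n+1)$, so time $O(N^c)$ becomes $O(n^{2c})$. □
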